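# A Short Convergence Proof for Echo-CGC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echo-CGC, due to Zhang and Tseng (OPODIS 2020), is a Byzantine-tolerant stochastic gradient method for single-hop radio networks. A worker may replace its gradient by a short "echo" of gradients it has overheard, and the server clips the longest vectors before adding them up. We give a short proof of the main theorem on Echo-CGC, with the original resilience bound, the full ranges of deviation ratios and step sizes, and the original convergence rate. Echoes and clipping are each controlled by one deterministic inequality. The proof needs no results on order statistics and no independence between workers, and it allows Byzantine messages to depend on the current data batches.

## 1 Introduction

Distributed learning on wireless devices has to cope with faulty workers and with the cost of transmitting high-dimensional gradients. Zhang and Tseng [10] address both problems with *Echo-CGC*, which combines overhearing with the CGC filter of Gupta and Vaidya [6]. Their main theorem [10, Theorem 9] states that the algorithm converges to the minimizer of a smooth, strongly convex cost despite up to $f$ Byzantine workers. Our goal is a simpler proof of that theorem.

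**Recent Development in Norm-Based Filters.** Reference [6] analyzes the CGC filter for deterministic gradients. Gupta, Liu and Vaidya [5] treat stochastic gradients with a filter that discards long vectors, and obtain convergence to a neighborhood of the optimum. Allouah et al. [1] and Gaucher, Dieuleveut and Hendrikx [3] prove deterministic error bounds for adaptive rules that clip roughly $2f$ vectors. None of these works covers echo messages, and we know of no proof of the theorem other than the one in [10].

**The Original Analysis.** The proof in [10] rests on seven lemmas and an auxiliary theorem. It imports bounds on the mean and variance of a maximum of independent random variables [4, 7, 9], and it treats clipped and unclipped fault-free workers separately. This last step is delicate. The set of clipped workers, the clipping factors and the echo scaling factors all depend on the data batches, but Equations (23)–(25) of [10] handle them as constants under the expectation.

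**Main Contributions.** Our proof removes these random quantities before any expectation is taken. It uses two observations.

- After multiplication by the *fixed* number $\sqrt{1-r^2}$, a reconstructed gradient is within relative distance $r$ of the worker's own gradient (Lemma 2).
- The output of the filter differs from the sum of *all* fault-free vectors by at most $f$ times the largest fault-free norm (Lemma 3). So we never need to know who was clipped.

What remains is a one-line moment bound, one textbook inequality, and a comparison of constants. No result of [10] is used. As a by-product, the tolerable fraction of faults improves from order $\mu/L$ to order $\sqrt{\mu/L}$ (Section 4.3).

Several ingredients are borrowed. The constants and the expansion of the squared error are those of [10]. Bounding the filter threshold by a fault-free norm is standard [1, 6, 10]. Lemma 3 adapts to the CGC threshold the comparison between a clipped sum and the fault-free sum used in [3]. Lemma 4 is a crude form of a classical bound for maxima of dependent variables [2]; see also [5].

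## 2 Preliminaries

### 2.1 Models

**Single-Hop Radio Network.** A fault-free server and $n$ workers operate in synchronous rounds. In each round the workers broadcast one after another. Broadcast is reliable and authenticated, so all listeners receive the same message.

**Fault Model.** The workers are divided into a fixed set $\mathcal H$ of $h$ fault-free workers and a set $\mathcal B$ of $b=n-h\le f$ Byzantine workers, where $f<n$. Byzantine workers may collude, and may choose their messages knowing all current gradients. The server seeks the minimizer $w^*$ of a cost $Q:\mathbb R^d\to\mathbb R$.

### 2.2 Assumptions and Notations

In round $t$ the server holds a parameter $w^t$, and each $j\in\mathcal H$ computes a stochastic gradient $g_j^t$ from a random batch. Let $\mathbb E_t$ be the expectation conditioned on everything that precedes the drawing of these batches. We make the six assumptions of [10], for all $w,w'\in\mathbb R^d$, all $j\in\mathcal H$ and all $t$.

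**Assumption 1.** $Q$ is convex and differentiable.

**Assumption 2.** $\|\nabla Q(w)-\nabla Q(w')\|\le L\|w-w'\|$.

**Assumption 3.** $\langle\nabla Q(w)-\nabla Q(w'),w-w'\rangle\ge\mu\|w-w'\|^2$, where $\mu>0$.

**Assumption 4.** $\mathbb E_t\, g_j^t=\nabla Q(w^t)$.

**Assumption 5.** $\mathbb E_t\|g_j^t-\nabla Q(w^t)\|^2\le\sigma^2\|\nabla Q(w^t)\|^2$.

**Assumption 6.** $0\le\sigma<1/\sqrt n$.

Reference [10] also conditions on the Byzantine gradients of round $t$. Our one-round estimate holds for any conditioning that fixes $w^t$ and satisfies Assumptions 4 and 5, so it covers that convention too.

The Cauchy–Schwarz inequality gives $\mu\le L$. The only outside result we use is the standard co-coercivity inequality [8, Theorem 2.1.12]: under Assumptions 1–3,

$$(\mu+L)\langle\nabla Q(w)-\nabla Q(w'),w-w'\rangle\ge\mu L\|w-w'\|^2+\|\nabla Q(w)-\nabla Q(w')\|^2. \tag{1}$$

**Notation.** Within one round we drop the index $t$ and use the following symbols.

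| Symbol | Meaning |
|---|---|
| $e$ | the error $w^t-w^*$ |
| $v$ | the true gradient $\nabla Q(w^t)$ |
| $\tilde g_j,\ \hat g_j$ | the server's vector for worker $j$, before and after filtering |
| $M$ | $\max_{j\in\mathcal H}\lVert g_j\rVert$ |
| $m$ | $n-2f$ |

## 3 The Algorithm: Echo-CGC

We recall the algorithm of [10]. Its parameters are a deviation ratio $r$ and a step size $\eta>0$. The hypothesis of the theorem will force $0<r<1$.

**Computation Phase.** The server broadcasts $w^t$, and each fault-free worker $j$ computes $g_j$.

**Communication Phase.** Let $P_j$ be the orthogonal projection onto the span of the raw vectors that $j$ has overheard in this round. If $j$ has overheard such a vector and $\|g_j-P_jg_j\|\le r\|g_j\|$, it sends an *echo message*. This message lists the coefficients of $P_jg_j$ in terms of the overheard vectors, together with the ratio $\|g_j\|/\|P_jg_j\|$. The server heard the same vectors, and reconstructs

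$$\tilde g_j=\frac{\|g_j\|}{\|P_jg_j\|}\,P_jg_j, \tag{2}$$

which is read as $0$ when $g_j=0$. Otherwise $j$ broadcasts $g_j$ itself, and $\tilde g_j=g_j$. For $j\in\mathcal B$, the stored vector $\tilde g_j$ is arbitrary.

**Aggregation Phase.** Let $\tau$ be the $(n-f)$-th smallest of the norms $\|\tilde g_1\|,\dots,\|\tilde g_n\|$. The CGC filter sets $\hat g_j=\tau\tilde g_j/\|\tilde g_j\|$ if $\|\tilde g_j\|>\tau$, and $\hat g_j=\tilde g_j$ otherwise. The server then computes

$$g=\sum_{j=1}^n\hat g_j,\qquad w^{t+1}=w^t-\eta g.$$

## 4 Convergence Analysis

### 4.1 Convergence Rate Analysis

The constants of [10] are

$$k_x=1+\frac{x-1}{\sqrt{2x-1}},\qquad k^*=\sup_{x\ge1}\frac{k_x}{\sqrt x},\qquad \alpha_h=h\sigma^2+(1+k_h\sigma)^2,$$

$$\beta=\beta_0-b(1+k_h\sigma)L,\qquad\text{where}\quad \beta_0=m\,\frac{\mu-r(1+\sigma)L}{1+r},$$

$$\gamma=nL^2\big(h(1+\sigma^2)+b\alpha_h\big),\qquad \rho=1-2\beta\eta+\gamma\eta^2.$$

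We do not need the numerical value $k^*\approx1.12$, only that $k^*\ge k_1=1$. The conditions on the parameters are

$$n\mu>(3+k^*)fL,\qquad 0<r<\frac{n\mu-(3+k^*)fL}{m(1+\sigma)L+(1+k^*)fL},\qquad 0<\eta<\frac{2\beta}{\gamma}. \tag{3}$$

**Lemma 1.** *If the first condition of (3) holds, then the range for $r$ is nonempty, and for each such $r$ the range for $\eta$ is nonempty. Moreover, (3) implies*

$$m>n/2,\qquad \beta_0>2fL,\qquad r(1+\sigma)L<\mu,\qquad \eta nL<2,\qquad 0\le\rho<1.$$

*Proof.* Since $\mu\le L$, the first condition gives $n>4f$. So $m>n/2$, and the upper bound on $r$ is positive. Clearing the denominator in that bound and using $n\mu\le m\mu+2fL$ gives

$$\beta_0>(1+k^*)fL\ge 2fL.$$

In particular $\beta_0>0$, which means $r(1+\sigma)L<\mu$. Also $k_h\sigma\le k^*\sqrt h\,\sigma\le k^*$, so $\beta>0$. Finally, $\beta\le nL$ and $\gamma\ge n^2L^2$. Hence $\eta nL<2$ and $(1-\eta nL)^2\le\rho=1-\eta(2\beta-\gamma\eta)<1$. ∎

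### 4.2 Proof of Convergence

Let $0<r<1$ and put $c=\sqrt{1-r^2}$. The next two lemmas hold for every outcome of the batches and every choice of Byzantine messages.

**Lemma 2 (Echo).** *For $j\in\mathcal H$, we have $\|\tilde g_j\|=\|g_j\|$ and $\|c\tilde g_j-g_j\|\le r\|g_j\|$.*

*Proof.* The norms agree by construction. For an echo, Pythagoras' theorem gives $\|P_jg_j\|\ge c\|g_j\|$, so (2) yields

$$\langle\tilde g_j,g_j\rangle=\|g_j\|\,\|P_jg_j\|\ge c\|g_j\|^2.$$

The bound $\langle\tilde g_j,g_j\rangle\ge c\|g_j\|^2$ is trivial for a raw gradient. In both cases, $\|c\tilde g_j-g_j\|^2\le(c^2-2c^2+1)\|g_j\|^2=r^2\|g_j\|^2$. ∎

**Lemma 3 (Filter).** *We have $\|\hat g_j\|\le M$ for all $j$, and $\big\|g-\sum_{j\in\mathcal H}\tilde g_j\big\|\le fM$.*

*Proof.* Fewer than $n-f$ of the vectors $\tilde g_j$ are shorter than $\tau$, while $h\ge n-f$. So some fault-free vector has norm at least $\tau$, and $\|\hat g_j\|\le\tau\le M$ for all $j$. The Byzantine workers add at most $f$ vectors to $g$, each of norm at most $\tau$. The filter moves at most $f$ fault-free vectors, each by at most $M-\tau$. The total is at most $f\tau+f(M-\tau)=fM$. ∎

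**Lemma 4 (Moments).** *For $j\in\mathcal H$, we have $\mathbb E\|g_j\|^2\le(1+\sigma^2)\|v\|^2$. Moreover, $\mathbb EM^2\le(1+\sqrt h\,\sigma)^2\|v\|^2\le4\|v\|^2$.*

*Proof.* By Assumption 4, $\mathbb E\|g_j\|^2=\|v\|^2+\mathbb E\|g_j-v\|^2$, and Assumption 5 gives the first claim. For the second, apply the triangle inequality in $L^2$ to $M\le\|v\|+\big(\sum_{j\in\mathcal H}\|g_j-v\|^2\big)^{1/2}$, and use Assumptions 5 and 6. ∎

**Theorem 5** ([10, Theorem 9]). *Suppose that Assumptions 1–6 hold and $n\mu>(3+k^*)fL$. Then there are $r$ and $\eta$ satisfying (3). For every such pair and every behavior of the Byzantine workers, $\rho\in[0,1)$ and*

$$\mathbb E_t\|w^{t+1}-w^*\|^2\le\rho\,\|w^t-w^*\|^2\qquad\text{for all }t\ge0. \tag{4}$$

*Consequently $\mathbb E_0\|w^t-w^*\|^2\le\rho^t\|w^0-w^*\|^2$, and $w^t\to w^*$ almost surely.*

*Proof.* Lemma 1 gives the existence of $r$ and $\eta$, as well as $r<1$ and $\rho\in[0,1)$.

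Fix a round. If $e=0$, then $v=0$, so $g=0$ almost surely by Lemmas 3 and 4, and (4) holds. Otherwise, since all our inequalities are homogeneous, we may divide all vectors by $\|e\|$ and assume $\|e\|=1$. Put $p=\langle e,v\rangle$ and $s=\|v\|$. As $\nabla Q(w^*)=0$, we have $\mu\le p\le s\le L$. The quantity to be bounded is

$$\mathbb E\|e-\eta g\|^2=1-2\eta\underbrace{\mathbb E\langle e,g\rangle}_{B}+\eta^2\underbrace{\mathbb E\|g\|^2}_{C}.$$

**Part $B$.** Let $q=p-r(1+\sigma/2)s$. Then $q\le L$, and $q>0$ by Lemma 1. For $j\in\mathcal H$, Lemma 4 gives $\mathbb E\|g_j\|\le\sqrt{1+\sigma^2}\,s\le(1+\sigma/2)s$. So by Lemma 2,

$$c\,\mathbb E\langle e,\tilde g_j\rangle\ge p-r\,\mathbb E\|g_j\|\ge q.$$

Since $0<c\le1$ and $q>0$, it follows that $\mathbb E\langle e,\tilde g_j\rangle\ge q$. Lemma 3 and the bound $\mathbb EM\le2s$ from Lemma 4 now give

$$B\ge hq-2fs. \tag{5}$$

It remains to compare (5) with $\beta$. Put $K=mr(1+\sigma)+2f(1+r)$. From $n/2\le m$ we get $nr(1+\sigma/2)+2f\le K$. Using $h=n-b$ and $q\le L$, we obtain

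$$B\ge np-Ks-bL.$$

We claim that $np-Ks\ge(n-K)\mu$. Indeed, (1) says that $(\mu+L)p\ge\mu L+s^2$, so

$$2L(p-\mu)\ge(\mu+L)(p-\mu)\ge s^2-\mu^2\ge2\mu(s-\mu).$$

Also, $2fL\le\beta_0$ gives $KL\le mr(1+\sigma)L+(1+r)\beta_0=m\mu\le n\mu$. Together these yield $K(s-\mu)\le n(p-\mu)$, which is the claim. Next, $\mu\le L$ and $2fL\le\beta_0$ give

$$(n-K)\mu=m\mu-mr(1+\sigma)\mu-2fr\mu\ge(1+r)\beta_0-2frL\ge\beta_0.$$

Therefore

$$B\ge\beta_0-bL=\beta+bk_h\sigma L. \tag{6}$$

**Part $C$.** We have $\|\hat g_j\|\le\|g_j\|$ for $j\in\mathcal H$, and $\|\hat g_j\|\le M$ for $j\in\mathcal B$. By the Cauchy–Schwarz inequality and Lemma 4,

$$C\le n\sum_{j=1}^n\mathbb E\|\hat g_j\|^2\le nL^2\big(h(1+\sigma^2)+b(1+\sqrt h\,\sigma)^2\big).$$

Since $k_h\ge h/\sqrt{2h-1}\ge\sqrt{h/2}\ge\tfrac23\sqrt h$, we have $(1+\sqrt h\,\sigma)^2\le1+3k_h\sigma+h\sigma^2\le\alpha_h+k_h\sigma$. Hence

$$C\le\gamma+nbk_h\sigma L^2. \tag{7}$$

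**Conclusion.** The surplus in (6) pays for the excess in (7). Indeed, $\eta nL<2$ by Lemma 1, so

$$1-2\eta B+\eta^2C\le\rho-\eta\,bk_h\sigma L\,(2-\eta nL)\le\rho.$$

This proves (4). The tower property gives $\mathbb E_0\|w^t-w^*\|^2\le\rho^t\|w^0-w^*\|^2$. Thus $\sum_t\|w^t-w^*\|^2$ has finite expectation given $w^0$, and its terms tend to zero almost surely. ∎

Inequality (5) already gives $B\ge\beta_0-2fL>0$, and Lemmas 3 and 4 give $C\le4n^2L^2$. These two bounds prove convergence for every admissible $r$ and all sufficiently small $\eta$. The rest of Parts $B$ and $C$, including the use of (1), serves only to recover the exact rate and the whole step-size range of [10].

### 4.3 Resilience

The following consequence of (5) is not needed for Theorem 5. It shows that the resilience condition in (3) can be weakened.

**Corollary 6.** *Suppose that Assumptions 1–6 hold. Let $\theta=2\sqrt{\mu L}/(\mu+L)$, and let $r>0$ satisfy*

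$$\delta:=(n-f)\big(\theta-r(1+\sigma/2)\big)-2f>0.$$

*If $0<\eta\le\delta/(4n^2L)$, then (4) holds with $1-\eta\delta\mu$ in place of $\rho$.*

*Proof.* Note that $r<\theta\le1$, and normalize as above. By (1) and the AM–GM inequality, $p\ge\theta s$, so $q\ge(\theta-r(1+\sigma/2))s>0$. The derivation of (5) used (3) only to ensure $r<1$ and $q>0$. Hence $B\ge\delta s$. Since $\|g\|\le nM$, we also have $C\le4n^2s^2\le4n^2Ls$. Therefore $1-2\eta B+\eta^2C\le1-\eta\delta s\le1-\eta\delta\mu$. ∎

Such an $r$ exists whenever $f/n<\theta/(2+\theta)$, and in particular whenever $f/n<\frac13\sqrt{\mu/L}$. By comparison, (3) requires $f/n<\mu/((3+k^*)L)$.

## 5 Summary

We have reproved the convergence theorem for Echo-CGC with its original hypotheses and rate. The proof bounds the effects of echoing and clipping outcome by outcome, so that only the first two moments of the fault-free gradients enter.

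Two questions remain: (i) whether the order $\sqrt{\mu/L}$ in Corollary 6 is the best possible for this algorithm; and (ii) how far Assumption 6 can be relaxed when a constant fraction of the workers is faulty.
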